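# The Limits of Media Agencies in Ad Auctions: Beyond Limited Liability, Coordinated Bidding Is Hard under GSP and Approximable under VCG

Claude

*Autonomous unpublished manuscript*

## Abstract

A *media agency* that bids for $n$ competing advertisers can raise their joint utility by coordinating their bids. Romano, Castiglioni, Marchesi, and Gatti gave a bi-criteria FPTAS for this task under both GSP and VCG, also under *limited liability*, where no advertiser is charged a negative amount. We show that, under GSP, their result is at the boundary of tractability.

Suppose that each advertiser must be charged at least a fraction $\alpha$ of the cost of its own clicks, so that $\alpha=0$ is limited liability. For all fixed $\alpha,\eta>0$, it is NP-hard to come within $n^{1-\eta}$ of the optimum, even if the external bids are known and each incentive constraint may be violated by $n^{-\eta}$. The same additive loss is NP-hard to achieve with arbitrary transfers, if ads are ranked by bid and differ slightly in quality. With $K$ distinct qualities, that problem is solvable in time $|I|^{O(K)}$ on instances of size $|I|$, and the exponent is optimal under the Exponential Time Hypothesis (ETH).

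We match these bounds with algorithms for explicitly listed distributions of external bids. Under GSP, loss $\varepsilon n$ and violation $\varepsilon$ are achievable in polynomial time for every fixed $\varepsilon>0$. Under VCG, both extensions admit a bi-criteria FPTAS.

## 1 Introduction

Advertisers commonly delegate bidding to media agencies, and one agency may represent several rivals in the same auction. It can then keep its clients from driving up each other's prices. It must also divide the bill so that none of them prefers to leave.

Romano et al. [2022] formulated this as an optimization problem. Their algorithms lose at most $\varepsilon$ in utility, violate the incentive constraints by at most $\varepsilon$, and run in time polynomial in the instance size and $1/\varepsilon$. They treat GSP and VCG in the same way, through a shortest path computation. This relies on one feature of the model: payments to the platform matter only through their *sum*.

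Two small changes remove that feature. First, an agency may be unable to shift the whole cost of one client's clicks to other clients, which limited liability permits. Second, some ads attract more clicks than others, and so pay more in the same slot at the same price per click. We ask whether the guarantees survive these changes.

**Original Contributions.** The answer depends on the mechanism. Our main results are two lower bounds for GSP, both with deterministic external bids.

- Suppose that each advertiser must cover a fixed fraction $\alpha>0$ of its own cost. Then loss $n^{1-\eta}$ with violation $n^{-\eta}$ is NP-hard for every $\eta>0$, even when all ads have the same quality (Theorem 5). Thus, unless P = NP, limited liability is the only constraint in this family that admits a bi-criteria FPTAS.
- Suppose that ads are ranked by bid and have qualities in $[1-\eta,1]$. Then loss $n^{1-\eta}$ is NP-hard even without incentive constraints. Under ETH, $K$ distinct qualities force a running time whose exponent is linear in $K$ (Theorem 3).

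The bounds are essentially tight when the distribution of external bids is listed explicitly (Theorems 4 and 6). Under GSP, loss $\varepsilon n$ with violation $\varepsilon$ takes polynomial time for fixed $\varepsilon$. With arbitrary transfers, exponent $O(K)$ suffices for an exact solution. Under VCG, a bi-criteria FPTAS exists for all qualities and all $\alpha\in[0,1]$.

The reason is geometric. Describe each position won by the agency by its click rate and its payment. Under VCG these points lie on a convex curve, which permits dynamic programming. Under GSP they can zigzag freely enough to encode a multidimensional subset sum problem.

**Related Works.** The closest work is that of Romano et al. [2022]. It contains no lower bounds, and its theorems are unaffected by ours. Bachrach [2010] studies collusion as a cooperative game, and Decarolis et al. [2020] study equilibria with an agency that uses no side payments. Later work treats repeated second-price auctions with budgets [Chen et al., 2023] or value maximizers [Guan et al., 2026]. Hansen et al. [2026] prove PPAD-hardness for autobidding equilibria in a GSP auction, whereas our problem has a single optimizer. We know of no earlier hardness result for the agency's problem, or of a computational separation of GSP from VCG for it.

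We borrow several tools.

- Lemma 2 is the textbook reduction from 3-SAT to subset sum, with digits grouped in the manner usual in ETH lower bounds.
- Lemma 5 is a form of the envy-freeness of VCG prices [Leonard, 1983].
- Theorem 1 adds class counters, as in Psaraftis [1980], to the graph of Romano et al.
- Splitting an interval at an extremal element, as in Theorem 2, is an idea from equal-length job scheduling [Baptiste, 2000].

## 2 Preliminaries

The agency bids for a set $[n]$ of *colluders*. Colluder $i$ has a *valuation* $v_i\in[0,1]$ per click and a *quality* $\rho_i\in(0,1]$. There are $m$ slots with click-through rates $1\ge\lambda_1\ge\dots\ge\lambda_m\ge 0$, and we set $\lambda_j=0$ for $j>m$. Ad $i$ in slot $j$ is clicked with probability $\rho_i\lambda_j$. The model of Romano et al. has $\rho_i=1$ for all $i$.

The bids of the *external agents* lie in $[0,1]$. They are drawn from a distribution given as a finite list of profiles and probabilities. Our lower bounds use a single profile, so they also apply under oracle or sample access. All data are rational, and $|I|$ denotes the size of the instance.

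A *strategy* $s=(b,\sigma)$ consists of bids $1\ge b_1\ge\dots\ge b_n\ge0$ and a permutation $\sigma$. Colluder $i$ has *rank* $\sigma(i)$ and bids $b_{\sigma(i)}$. Slots are assigned in decreasing order of bids. Ties favor colluders, and among colluders they follow the ranks. (Romano et al. obtain this rule through negligible bid increments.)

Let $j_k$ be the position of rank $k$ among all agents. Let $b_{(j)}$ be the $j$-th highest of all bids, or $0$ if there is none. With expectations over the external bids, put $X_k=\mathbb E[\lambda_{j_k}]$ and

$$
P_k=\mathbb E\big[\lambda_{j_k}b_{(j_k+1)}\big]\ \text{ under GSP},\qquad
P_k=\mathbb E\Big[\sum_{j>j_k}b_{(j)}(\lambda_{j-1}-\lambda_j)\Big]\ \text{ under VCG}.
$$

These numbers lie in $[0,1]$ and do not depend on $\sigma$. Moreover, $X_1\ge\dots\ge X_n$, and $X_k=X_k(b_k)$ depends on no other bid of the agency.

Colluder $i$ has revenue $r_i=\rho_iv_iX_{\sigma(i)}$ and generates the payment $\pi_i=\rho_iP_{\sigma(i)}$. Thus the per-click prices are those of the original model. With unequal qualities, the rule that we call VCG is the truthful rank-by-bid auction of Aggarwal et al. [2006]. The *cumulative utility* is $U=\sum_i(r_i-\pi_i)$.

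Let $\mathcal B$ consist of $0$ and all possible external bids. Rounding each $b_k$ down to $\mathcal B$ preserves the allocation and raises no payment. This preserves every constraint below and does not lower the objective. We therefore consider only bids in $\mathcal B$.

## 3 Problem Formulation

The agency chooses a distribution $\gamma$ over strategies and charges each colluder a transfer $q_i\in\mathbb R$. Given outside options $t_i\in[0,1]$, it solves

$$
\max_{\gamma,q}\ \mathbb E_\gamma[U]\quad\text{s.t.}\quad
\text{IC: }\ \mathbb E_\gamma[r_i]-q_i\ge t_i\ \ \forall i,\qquad
\text{IR: }\ \sum_i q_i\ge\sum_i\mathbb E_\gamma[\pi_i].
$$

This is the *arbitrary transfers* setting. For $\alpha\in[0,1]$, the *$\alpha$-liability* setting adds the constraints

$$
q_i\ge\alpha\,\mathbb E_\gamma[\pi_i]\qquad\forall i.
$$

The case $\alpha=0$ is limited liability, and $\alpha=1$ forbids cross-subsidies.

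We write $OPT$ for the optimal value. A *$\delta$-IC solution* satisfies IC with $t_i-\delta$ in place of $t_i$, and all other constraints exactly. A *bi-criteria FPTAS* finds an $\varepsilon$-IC solution of value at least $OPT-\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$.

We keep the feasibility assumption of Romano et al. throughout. Each of our hard instances comes with an explicit strategy that witnesses it.

**Assumption 1.** Some strategy satisfies $r_i-\pi_i\ge t_i$ for all $i$.

Taking $q_i=\pi_i$ for this strategy gives $\sum_it_i\le OPT\le n$ in every setting. The transfers can be eliminated as follows. (All proofs are in the Supplementary Material.)

**Lemma 1.** *With arbitrary transfers, $\gamma$ extends to a $\delta$-IC solution if and only if $\mathbb E_\gamma[U]\ge\sum_i(t_i-\delta)$. With $\alpha$-liability, it extends if and only if, in addition, $\mathbb E_\gamma[r_i-\alpha\pi_i]\ge t_i-\delta$ for all $i$.*

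## 4 Payment-Weighted Utility Problem

Given coefficients $a_i,w_i\ge0$, the *payment-weighted utility problem* (PWUP) is

$$
\max_{(b,\sigma)}\ \sum_{i}\big(a_iX_{\sigma(i)}-w_iP_{\sigma(i)}\big).
$$

The weighted utility problem of Romano et al. is the case of equal $w_i$, in which one can rank the colluders by $a_i$ before choosing the bids. We first build hard instances for GSP, and then give algorithms.

**A symmetric subset sum problem.** For a 3-CNF formula $F$, let $|F|$ be its number of variables plus its number of clauses.

**Lemma 2.** *Given $F$ and $d\ge1$, one can compute, in time polynomial in $|F|$ and $d$, vectors $z^1,\dots,z^G,T\in\mathbb Z_{\ge0}^d$ with $G\le 6|F|$ and entries below $13^{\lceil 2|F|/d\rceil}$, such that:*

- *$z^g=z^{G+1-g}$ for all $g$, and $T\le Z:=\sum_gz^g$;*
- *$F$ is satisfiable if and only if $\sum_{g\in J}z^g=T$ for some $J\subseteq[G]$.*

**Types and heights.** Fix such vectors and two integers $W,R\ge1$. The integer $W$ controls how close the weights are to each other, and $R$ is a replication factor.

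There are *types* $c\in\{0,\dots,d+1\}$ with weights $\omega_c=W+c$, and we write $\bar\omega=\omega_{d+1}$. We create $RG$ colluders of type $d+1$, $RT_c$ of each type $c\in[d]$, and $R\sum_c(Z_c-T_c)$ of type $0$. In total there are $n=Rn_0$ colluders, where $n_0=G+\sum_cZ_c$. Colluder $i$ has type $c(i)$ and weight $w_i=\omega_{c(i)}$.

Let $\psi(h)=\max_c(\omega_ch-c^2)$. For any two types $c,c'$,

$$
\omega_c\cdot2c'-c^2=2c'W+c'^2-(c-c')^2.\tag{1}
$$

Hence $\psi(2c')=2c'W+c'^2$, with maximizer $c'$. For $h\ge2d+2$ the maximizer is $d+1$. In both cases, every other type falls short of the maximum by at least $1$. Put

$$
\Delta_g=\sum_{c\in[d]}z^g_c\,\psi(2c),\qquad h^+=2d+2+\max_g\frac{\Delta_g}{\bar\omega},\qquad B=\bar\omega h^++1,\qquad H=BG.
$$

Divide the $n$ ranks into $G$ consecutive *blocks*. Block $g$ starts with $R$ *leading* ranks. These are followed by $Rz^g_c$ ranks *marked* $c$, for $c=d,d-1,\dots,1$ in this order.

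There are $L=2G$ *levels*, which will correspond to bids. Level $\ell$ has the bonus $\beta_\ell=B(G-\lceil\ell/2\rceil)$. A rank $k$ in block $g$ has the following *height* $h(\ell,k)$ at level $\ell$.

| | $\ell<2g-1$ | $\ell=2g-1$ | $\ell=2g$ | $\ell>2g$ |
|---|---|---|---|---|
| $k$ leading | $-H$ | $2d+2$ | $2d+2+\Delta_g/\bar\omega$ | $h^+$ |
| $k$ marked $c$ | $-H$ | $2c$ | $0$ | $h^+$ |

For each $\ell$, the heights are non-increasing in $k$ and lie in $[-H,H]$.

A *configuration* consists of levels $\ell_1\le\dots\le\ell_n$ and a permutation $\sigma$. It gives colluder $i$, of rank $k=\sigma(i)$, the *score*

$$
S_i=w_i\,h(\ell_k,k)+\beta_{\ell_k}.
$$

Intuitively, block $g$ selects the vector $z^g$ by using level $2g-1$, and discards it by using level $2g$. The leading ranks make these two choices equally good. What distinguishes them is the types that they need.

Define the *target* of colluder $i$ as $\tau_i=w_i\bar h_{c(i)}+B(G-1)/2$, where

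$$
\bar h_c=2c\quad(c\le d),\qquad \bar h_{d+1}=2d+2+\frac1{G\bar\omega}\sum_{c\in[d]}(Z_c-T_c)\,\psi(2c).
$$

Since $0\le\bar h_c\le h^+$, we have $0\le\tau_i\le H$.

**Lemma 3.** *If $F$ is satisfiable, some distribution over configurations has $\mathbb E[S_i]=\tau_i$ for every $i$. Otherwise, every configuration has $\sum_iS_i\le\sum_i\tau_i-R$.*

Each target is computed without knowing a satisfying assignment. This lets us use the targets as outside options in Section 6.

**The base auction.** Given $\alpha\in(0,1]$, put

$$
\xi=\frac1{8n_0},\quad M=\frac{4HL}{\xi},\quad D_\ell=M\beta_\ell+2H(L-\ell),\quad \kappa=\frac{\alpha\xi}{2\bar\omega(D_1+H)^2},\quad e_\ell=\kappa D_\ell .
$$

Then $e_1>\dots>e_L=0$. For each $\ell<L$, there are $n$ external agents who bid $e_\ell$. There are $Ln$ slots, with

$$
\lambda_{(\ell-1)n+k}=\tfrac14\big(1+\kappa(D_\ell+h(\ell,k))\big)\qquad(\ell\in[L],\ k\in[n]).
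$$

Strategies with bids in $\mathcal B$ correspond to configurations through $b_k=e_{\ell_k}$. Finally, set $a_i=w_i+1/M$ and

$$
\varphi_i=\frac{4\big(a_iX_{\sigma(i)}-w_iP_{\sigma(i)}\big)-a_i}{\kappa}.
$$

**Lemma 4.** *The click-through rates of the base auction are non-increasing and lie in $(0,1/2]$, and $e_1\le\alpha/2$. Under GSP, $|\varphi_i-S_i|\le\xi$ for every configuration and every $i$.*

The numbers $n_0,\bar\omega,H,M$, and $1/\kappa$ do not depend on $R$. They are bounded by a fixed polynomial in $d,G,W,1/\alpha$, and the largest entry of the vectors.

**Algorithms.** The construction uses up to $d+2$ distinct weights. A growing number is necessary.

**Theorem 1.** *Under GSP, PWUP with at most $K$ distinct weights $w_i$ can be solved exactly in time $(n+1)^K\operatorname{poly}(|I|)$.*

Under VCG, the points $(X_k,P_k)$ lie on a convex curve. This fails under GSP (Example 1 in the Supplementary Material).

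**Lemma 5.** *Under VCG, $P_{k'}-P_k\ge b_k(X_{k'}-X_k)$ for all ranks $k,k'$.*

As a result, the bid of the colluder of least weight determines who is ranked above it. The same holds recursively on each side.

**Lemma 6.** *Index the colluders so that $w_1\le\dots\le w_n$. Under VCG, every bid vector $b$ has an optimal permutation $\sigma$ such that, for all $i<j$,*

$$
\sigma(j)<\sigma(i)\iff a_j-w_jb_{\sigma(i)}\ \ge\ a_i-w_ib_{\sigma(i)}.
$$

Only polynomially many sets of colluders arise in this recursion, which gives the following.

**Theorem 2.** *Under VCG, PWUP with $w_i\in[0,1]$ can be solved within additive error $\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$.*

## 5 Arbitrary Transfers Setting

By Lemma 1 and Assumption 1, in this setting $OPT=\max_sU(s)$. This is PWUP with $a_i=\rho_iv_i$ and $w_i=\rho_i$.

Romano et al. remark, in their first footnote, that ad-dependent click probabilities can be absorbed into the valuations. This works if the platform ranks ads by quality times bid, since the bids can then be rescaled as well. If it ranks by the per-click bid, the problem becomes hard.

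**Theorem 3.** *Fix $\eta\in(0,1)$. Consider GSP instances with deterministic external bids, $t_i=0$, and $\rho_i\in[1-\eta,1]$ for all $i$.*

1. *It is NP-hard to find a strategy with $U\ge OPT-n^{1-\eta}$.*
2. *Under ETH, no algorithm finds one in time $f(K)\,|I|^{o(K)}$ for any function $f$, where $K$ is the number of distinct qualities.*

Neither the loss nor the exponent can be substantially strengthened, and the hardness is specific to GSP.

**Theorem 4.** *The following hold with arbitrary transfers.*

1. *Under GSP with $K$ distinct qualities, an optimal solution can be found in time $(n+1)^K\operatorname{poly}(|I|)$.*
2. *Under GSP, an $\varepsilon$-IC solution of value at least $OPT-\varepsilon n$ can be found in time $|I|^{O(1/\varepsilon)}$.*
3. *Under VCG, there is a bi-criteria FPTAS.*

## 6 Transfers with Partial Liability Setting

For our main result we return to equal qualities. The only change to the original model is now the lower bound on the transfers.

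**Theorem 5.** *Fix a rational $\alpha\in(0,1]$ and $\eta\in(0,1)$. Under GSP with $\alpha$-liability, it is NP-hard to find an $n^{-\eta}$-IC solution of value at least $OPT-n^{1-\eta}$. This holds even if $\rho_i=1$ for all $i$, the external bids are deterministic, and a strategy witnessing Assumption 1 is given.*

The reduction adds high-value colluders and top slots to the base auction. The agency can always satisfy the original colluders by giving them the top slots, but this is costly. It can reserve essentially all top slots for the high-value colluders only if the formula is satisfiable.

Combining the algorithms of Section 4 with multiplicative weights gives the matching positive results.

**Theorem 6.** *The following hold with $\alpha$-liability, for every $\alpha\in[0,1]$ and arbitrary qualities.*

1. *Under VCG, there is a bi-criteria FPTAS.*
2. *Under GSP, an $\varepsilon$-IC solution of value at least $OPT-\varepsilon n$ can be found in time $|I|^{O(1/\varepsilon^3)}$.*

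# Supplementary Material

## A Appendix – Examples

**Example 1.** Let $\lambda=(1,\frac12,\frac12,\frac25)$, let one external agent bid $\frac12$, and let three colluders bid $(\frac12,\frac12,0)$. They receive slots 1, 2, and 4. Under GSP, their points $(X_k,P_k)$ are $(1,\frac12)$, $(\frac12,\frac14)$, and $(\frac25,0)$. From left to right the slopes are $\frac52$ and $\frac12$, so no convex function passes through them.

## B Appendix – Proofs

### Proof of Lemma 1

The largest transfers allowed by $\delta$-IC are $q_i=\mathbb E_\gamma[r_i]-t_i+\delta$. All other constraints are lower bounds on transfers, so they can be met if and only if this choice meets them. Substituting it gives the stated conditions. ∎

### Proof of Lemma 2

Use one *selector* digit for each variable, and one selector digit and one *counter* digit for each clause. There are at most $2|F|$ digits. Create the following digit strings, with all unspecified digits equal to $0$.

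- For each literal, create a string with $1$ in the selector of its variable and $1$ in the counter of each clause containing it.
- For each clause, create three strings with $1$ in its selector and with $0$, $1$, and $2$, respectively, in its counter.

List these strings, and then list them again in reverse order. The target has $1$ in each selector and $3$ in each counter.

A sublist that sums to the target contains exactly one literal for each variable and exactly one string for each clause. The counters can reach $3$ if and only if every clause contains a chosen literal. Thus such a sublist exists if and only if $F$ is satisfiable.

Over the whole list, each digit sums to at least its target and to at most $2(3+3)=12$. Split the digits into $d$ groups of size at most $\lceil2|F|/d\rceil$, and read each group as a number in base 13. No carries occur, so the solutions are unchanged. ∎

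### Proof of Lemma 3

Given $J\subseteq[G]$, define the *$J$-type* of a rank as follows. It is $d+1$ for a leading rank, $c$ for a rank marked $c$ in a block of $J$, and $0$ for any other rank.

*Satisfiable case.* Let $\sum_{g\in J}z^g=T$. With probability $1/2$, replace $J$ by $\{G+1-g:g\in J\}$, which is also a solution. Put block $g$ at level $2g-1$ if $g\in J$, and at level $2g$ otherwise. For each $c$, there are as many ranks of $J$-type $c$ as colluders of type $c$. Match them uniformly at random.

A colluder of type $c\le d$ always has height $2c$. A colluder of type $d+1$ has expected height

$$
2d+2+\frac{1}{G\bar\omega}\sum_{g\notin J}\Delta_g=\bar h_{d+1}.
$$

The distribution of each colluder's block is invariant under $g\mapsto G+1-g$, so its expected bonus is $B(G-1)/2$. Hence $\mathbb E[S_i]=\tau_i$.

*Unsatisfiable case.* Fix a configuration. For a rank $k$ in block $g$, let $\ell'_k$ be the element of $\{2g-1,2g\}$ closest to $\ell_k$. These levels are non-decreasing within each block. Put

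$$
I_k=\psi\big(h(\ell'_k,k)\big)+B(G-g)\ \ge\ B(G-g)\ \ge\ 0 .
$$

Let $i$ be the colluder at rank $k$. Call $k$ *stray* if $\ell_k\ne\ell'_k$. Call it *mismatched* if it is not stray and $c(i)$ is not the maximizer in $\psi(h(\ell_k,k))$. We claim that

$$
S_i-c(i)^2\le I_k-\mathbf 1[k\text{ is stray or mismatched}].\tag{2}
$$

There are three cases.

- If $k$ is not stray, (2) follows from (1) and the remarks after it.
- If $\ell_k>2g$, then $S_i\le\bar\omega h^++B(G-g-1)=B(G-g)-1$.
- If $\ell_k<2g-1$, then $S_i\le-H+B(G-1)=-B\le-1$.

Let $J$ be the set of blocks $g$ in which some marked rank has $\ell'_k=2g-1$. Call a marked rank *late* if it lies in a block $g\in J$ and has $\ell'_k=2g$. Let $n_g$ be the size of block $g$, and put

$$
C_g=R\big(\psi(2d+2)+\Delta_g\big)+n_gB(G-g).
$$

We claim that

$$
\sum_{k\text{ in block }g}I_k\le C_g-\#\{\text{late ranks in block }g\}.\tag{3}
$$

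If $g\notin J$, each marked rank has $\psi$-term $\psi(0)=0$. Each leading rank has $\psi$-term at most $\psi(2d+2)+\Delta_g$, which gives (3).

If $g\in J$, monotonicity forces $\ell'_k=2g-1$ for all leading ranks, so each has $\psi$-term $\psi(2d+2)$. The $\psi$-terms of the marked ranks would sum to $R\Delta_g$ if none were late. Each late rank marked $c$ lowers this sum by $\psi(2c)\ge1$, which again gives (3).

At a rank that is neither stray nor late, the maximizer is the $J$-type. Hence every rank whose occupant does not have its $J$-type is stray, late, or mismatched.

Since $F$ is unsatisfiable, $\sum_{g\in J}z_c^g\ne T_c$ for some $c\in[d]$. The number of ranks of $J$-type $c$ then differs from the number of colluders of type $c$ by at least $R$. So at least $R$ ranks have an occupant of the wrong type. Summing (2) and (3) gives

$$
\sum_i\big(S_i-c(i)^2\big)\le\sum_gC_g-R .
$$

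Finally, $n_g=n_{G+1-g}$ and $\sum_g\Delta_g=\sum_cZ_c\psi(2c)$. Therefore

$$
\sum_gC_g=RG\,\psi(2d+2)+R\sum_{c\in[d]}Z_c\psi(2c)+\frac{nB(G-1)}2=\sum_i\big(\tau_i-c(i)^2\big),
$$

where the last step uses the definition of $\tau_i$ and the number of colluders of each type. ∎

### Proof of Lemma 4

Within a level, the rates are non-increasing because the heights are. Across levels, they are non-increasing because $D_\ell-D_{\ell+1}\ge2H$. The remaining bounds follow from $\kappa(D_1+H)\le\alpha/2$.

Suppose that colluder $i$ has rank $k$ and bids $e_\ell$. It is preceded by $(\ell-1)n$ external agents and $k-1$ colluders, so it receives slot $(\ell-1)n+k$. The next bid equals $e_\ell$, so $P_k=e_\ell X_k$. Writing $h=h(\ell,k)$, we get

$$
4(a_iX_k-w_iP_k)=\big(1+\kappa(D_\ell+h)\big)\Big(w_i+\frac1M-w_i\kappa D_\ell\Big).
$$

Expanding the product gives

$$
\varphi_i=w_ih+\beta_\ell+\frac{2H(L-\ell)+h}{M}-w_i\kappa D_\ell(D_\ell+h).
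$$

By the choice of $M$ and $\kappa$, each of the last two terms has absolute value at most $\xi/2$. ∎

### Proof of Theorem 1

Group the colluders into classes of equal weight. Exchanging two members of a class leaves the weighted payments unchanged. Since $X_k$ is non-increasing in $k$, we may assume that each class appears in a fixed order of non-increasing $a_i$.

Under GSP, $P_k$ depends only on $k$, $b_k$, and $b_{k+1}$, where $b_{n+1}=0$. Build an acyclic graph whose nodes record how many members of each class have been placed, together with the bid of the next rank. An arc places the next member $i$ of some class at the next rank $k$, and chooses $b_{k+1}\le b_k$. Its length is $a_iX_k-w_iP_k$.

A longest path from a node with no colluder placed to the node with all placed and next bid $0$ solves PWUP. The graph has at most $(n+1)^K|\mathcal B|$ nodes, each with at most $K|\mathcal B|$ outgoing arcs. ∎

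### Proof of Lemma 5

For $k<k'$,

$$
P_k-P_{k'}=\mathbb E\Big[\sum_{j_k<j\le j_{k'}}b_{(j)}(\lambda_{j-1}-\lambda_j)\Big].
$$

Every bid in this sum lies in $[b_{k'},b_k]$. Hence

$$
b_{k'}(X_k-X_{k'})\le P_k-P_{k'}\le b_k(X_k-X_{k'}).
$$

These two inequalities are the claim for the two orders of the pair. ∎

### Proof of Lemma 6

For a small $\theta>0$, replace $X_k$ by $X_k+\theta(n-k)$, $P_k$ by $P_k+\theta\sum_{k'>k}b_{k'}$, and $a_i$ by $a_i+\theta i$. The inequality of Lemma 5 still holds, because the bids are sorted. The $X_k$ are now strictly decreasing.

Some permutation $\sigma$ is optimal for a sequence of values $\theta\to0$, and so it is optimal for the original data. Take $i<j$, and let $k=\sigma(i)$ and $k'=\sigma(j)$. Exchanging $i$ and $j$ does not help. Since $w_j\ge w_i$, the perturbed data satisfy

$$
0\le(a_j-a_i)(X_{k'}-X_k)-(w_j-w_i)(P_{k'}-P_k)\le\big[(a_j-w_jb_k)-(a_i-w_ib_k)\big](X_{k'}-X_k).
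$$

For small $\theta$, the bracket is positive if its unperturbed value is non-negative, and it is negative otherwise. The factor $X_{k'}-X_k$ is nonzero, so it has the same sign as the bracket. It is positive exactly when $k'<k$. ∎

### Proof of Theorem 2

Index the colluders as in Lemma 6, and put $b_{n+1}=P_{n+1}=0$.

*Rounding.* The difference $P_k-P_{k+1}\ge0$ is a computable function $Q_k(b_k,b_{k+1})$ of two bids. For $k<n$, this is because the sum in the proof of Lemma 5 involves only $b_{k+1}$ and the external bids in $(b_{k+1},b_k]$. For $k=n$, it is because $P_n$ depends only on $b_n$.

Let $\zeta=\varepsilon/n^2$. Round each $Q_k$ down to a multiple $\hat Q_k$ of $\zeta$, and put $\hat P_k=\sum_{k'\ge k}\hat Q_{k'}$. Replacing $P$ by $\hat P$ raises the objective of any strategy by an amount in $[0,\varepsilon]$. It therefore suffices to maximize the rounded objective exactly.

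*States.* A *label* $A=(i,k,b,p)$ consists of a colluder, a rank, a bid in $\mathcal B$, and a multiple $p\in[0,1]$ of $\zeta$. Define

$$
\mathrm{Up}(A)=\{j>i:\ a_j-w_jb\ge a_i-w_ib\},\qquad \mathrm{Down}(A)=\{j>i\}\setminus\mathrm{Up}(A).
$$

Add two sentinel labels with colluder index $0$. The label $\top$ has rank $0$ and $\mathrm{Down}(\top)=[n]$. The label $\bot$ has rank $n+1$, $b=p=0$, and $\mathrm{Up}(\bot)=[n]$.

For labels $A=(i,k,b,p)$ and $A'=(i',k',b',p')$ with $k<k'$, put $N(A,A')=\mathrm{Down}(A)\cap\mathrm{Up}(A')$. Define $V(A,A')$ by the first rule that applies.

1. If $|N(A,A')|\ne k'-k-1$, then $V(A,A')=-\infty$.
2. If $k'=k+1$, then $V(A,A')=0$ when $A=\top$, or when $b\ge b'$ and $p=p'+\hat Q_k(b,b')$. Otherwise it is $-\infty$.
3. Let $j=\min N(A,A')$. Then
$$
V(A,A')=\max_{A''}\ \big\{V(A,A'')+a_jX_{k''}(b'')-w_jp''+V(A'',A')\big\}.
$$
The maximum is over labels $A''=(j,k'',b'',p'')$ with $k<k''<k'$ such that $N(A,A'')$, $\{j\}$, and $N(A'',A')$ partition $N(A,A')$. An empty maximum is $-\infty$.

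There are polynomially many labels, so $V(\top,\bot)$ is computable in polynomial time.

*Soundness.* By induction, a finite value $V(A,A')$ comes with one label for each rank strictly between $k$ and $k'$. These labels use each member of $N(A,A')$ exactly once, and all consecutive labels pass the test in rule 2. For $(\top,\bot)$, they therefore describe a strategy with $p=\hat P_k$ at each rank $k$. Its rounded objective is $V(\top,\bot)$.

*Completeness.* Take an optimal strategy for the unrounded problem whose permutation satisfies Lemma 6. Label each rank with its colluder, its bid, and $\hat P_k$. Call a pair of these labels, sentinels included, *clean* if every colluder ranked between them has a larger index than both endpoints.

For a clean pair, $N(A,A')$ is exactly the set of colluders ranked between them. Indeed, by Lemma 6, $j\in N(A,A')$ if and only if $j$ exceeds both indices, follows $A$, and precedes $A'$.

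The pair $(\top,\bot)$ is clean. Splitting a clean pair at the intermediate colluder of least index gives two clean pairs, and rule 3 allows this split. By induction, $V(\top,\bot)$ is at least the rounded objective of this strategy, which is at least the unrounded optimum.

This is all that the rounding step requires: the strategy recovered from $V(\top,\bot)$ has unrounded objective at least $V(\top,\bot)-\varepsilon$. ∎

### Proof of Theorem 3

Take the base auction with $\alpha=1$ and $W=(d+1)\lceil1/\eta\rceil$, and halve all external bids. Put

$$
\rho_i=w_i/\bar\omega\in[1-\eta,1],\qquad v_i=a_i/(2w_i)\in[1/2,1],\qquad t_i=0.
$$

All bids in $\mathcal B$ are below all valuations, so any strategy with such bids witnesses Assumption 1. Halving the bids halves the payments. Hence, for every configuration,

$$
U=\frac1{8\bar\omega}\sum_i(a_i+\kappa\varphi_i).
$$

We have $n\xi=R/8$. By Lemmas 3 and 4, the maximum of $\sum_i\varphi_i$ is at least $\sum_i\tau_i-R/8$ if $F$ is satisfiable. It is at most $\sum_i\tau_i-7R/8$ otherwise.

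The resulting two thresholds for $OPT$ are computable. They differ by $\theta n$, where $\theta=3\kappa/(32\bar\omega n_0)$ does not depend on $R$. Choose $R=\lceil2/\theta\rceil^{\lceil1/\eta\rceil}$. Then $n^{1-\eta}\le\theta n/2$, so evaluating a strategy with $U\ge OPT-n^{1-\eta}$ decides satisfiability.

For part 1, take $d=2|F|$. All entries are below 13, and the reduction runs in polynomial time.

For part 2, recall that ETH and the sparsification lemma [Impagliazzo et al., 2001] give a constant $c_0>0$ such that 3-SAT has no $O(2^{c_0|F|})$-time algorithm. Let $d$ be a constant. The instance has $K\le d+2$ and is built in time $2^{C|F|/d}\operatorname{poly}(|F|)$, where $C$ depends only on $\eta$. An algorithm with running time $f(K)|I|^{o(K)}$ would decide $F$ in time $2^{C|F|\,o(d)/d}\operatorname{poly}(|F|)$. For large enough $d$, this is a contradiction. ∎

### Proof of Theorem 4

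Consider PWUP with $a_i=\rho_iv_i$ and $w_i=\rho_i$. For parts 1 and 3, apply Theorems 1 and 2, respectively. For part 2, round each $w_i$ down to a multiple of $\varepsilon$ and apply Theorem 1. The rounding raises the objective of every strategy by an amount in $[0,\varepsilon n]$, and it leaves at most $1+1/\varepsilon$ distinct weights. In each case, $OPT\ge\sum_it_i$ and Lemma 1 supply the transfers. ∎

### Proof of Theorem 5

Take the base auction with the given $\alpha$, $W=1$, and $d=2|F|$. In this proof, $n$ denotes its number of colluders, whom we call *regular*. The final instance has $2n$ colluders. Put

$$
\Lambda=\frac{8\bar\omega}{\kappa},\qquad \mu=\frac1{16\Lambda n_0},\qquad R=\lceil\mu^{-2}\rceil^{\lceil1/\eta\rceil}.
$$

Set all qualities to $1$, and modify the auction as follows.

- Insert $n$ new slots with click-through rate $1$ before the existing ones.
- Multiply all external bids by $\mu/\alpha$. All bids in $\mathcal B$ are now at most $\mu/2$.
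- Add $n$ *premium* colluders with valuation $1$ and outside option $0$.
- Give regular colluder $i$ the valuation $v_i=\mu a_i/w_i\in[\mu,2\mu]$ and the outside option
$$
t_i=\frac{\mu}{4w_i}\big(a_i+\kappa(\tau_i-\xi)\big).
$$

The instance has polynomial size. Since $\kappa|\tau_i-\xi|\le\kappa H\le1\le a_i$, we have $0\le t_i\le v_i/2$.

For a regular colluder $i$, define

$$
\hat\varphi_i=\frac{4w_i(r_i-\alpha\pi_i)/\mu-a_i}{\kappa}.
$$

Thus $\mathbb E[r_i-\alpha\pi_i]\ge t_i$ is equivalent to $\mathbb E[\hat\varphi_i]\ge\tau_i-\xi$.

Suppose that the premium colluders hold ranks $1,\dots,n$. The remaining ranks then form a configuration. They receive the same click-through rates as in the base auction, and their payments are multiplied by $\mu/\alpha$. In this situation, $\hat\varphi_i=\varphi_i$.

*Assumption 1.* Let the regular colluders take the first $n$ ranks and match the highest external bid, and let the premium colluders bid $0$. Each regular colluder has $r_i-\pi_i\ge v_i-\mu/2\ge v_i/2\ge t_i$. The premium colluders pay nothing.

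*Satisfiable case.* Let the premium colluders take the first $n$ ranks and match the highest external bid. Let the regular colluders follow the distribution of Lemma 3. By Lemma 4, $\mathbb E[r_i-\alpha\pi_i]\ge t_i$ for each regular $i$.

Charge $q_i=\mathbb E[r_i]-t_i$ to each regular colluder and $q_i=1$ to each premium colluder. Then IC and $\alpha$-liability hold. IR holds because the total payment is at most $\mu n\le n$. Every regular colluder has $r_i\ge\pi_i$, so

$$
OPT\ge n-\mu n/2.\tag{4}
$$

*Unsatisfiable case.* For a strategy with bids in $\mathcal B$, let $u$ be the number of premium colluders of rank greater than $n$. Each of them has click-through rate at most $1/2$, so

$$
U\le n-u/2+2\mu n.\tag{5}
$$

Keep the bid vector fixed, and exchange these $u$ colluders with the $u$ regular colluders of rank at most $n$. At every rank, a regular colluder has $r_i-\alpha\pi_i\in[0,2\mu]$. So the exchange alters only $u$ of the values $\hat\varphi_i$, each by at most $\Lambda$. Applying Lemmas 3 and 4 after the exchange, the original strategy satisfies

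$$
\sum_{i\text{ regular}}\hat\varphi_i\le\sum_i\tau_i-\frac{7R}8+\Lambda u.\tag{6}
$$

Now consider any $\delta$-IC solution with $\delta\le\mu^2$. By Lemma 1, each regular colluder has

$$
\mathbb E[\hat\varphi_i]\ge\tau_i-\xi-\frac{\Lambda\delta}{2\mu}\ge\tau_i-\frac1{8n_0}-\frac1{32n_0}.
$$

Summing over the $n=Rn_0$ regular colluders and comparing with (6) gives $\Lambda\,\mathbb E[u]\ge R/2$. Equivalently, $\mathbb E[u]\ge8\mu n$. By (5), the value of the solution is at most

$$
n-2\mu n.\tag{7}
$$

*Conclusion.* By the choice of $R$, we have $(2n)^{-\eta}\le\mu^2$ and $(2n)^{1-\eta}\le2\mu^2n\le\mu n$. Take a $(2n)^{-\eta}$-IC solution of value at least $OPT-(2n)^{1-\eta}$. If $F$ is satisfiable, its value is at least $n-\frac32\mu n$ by (4). Otherwise its value is at most $n-2\mu n$ by (7). Evaluating it decides $F$. ∎

### Proof of Theorem 6

We use the following standard guarantee for multiplicative weights [Arora et al., 2012].

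> Let $f_0,\dots,f_p$ map strategies to $[-A,A]$. Suppose that, for any probability vector $y$, an oracle returns a strategy $s$ with $\sum_jy_jf_j(s)\ge-\delta$. Then $O(A^2\log(p+1)/\delta^2)$ adaptive calls yield strategies whose uniform mixture has $\mathbb E[f_j]\ge-2\delta$ for all $j$.

Write $g_i=r_i-\alpha\pi_i-t_i$. In both parts, we run this procedure for every multiple $\nu$ of $\delta$ in $[0,n]$. Among the resulting distributions that satisfy the conditions of Lemma 1 for violation $\varepsilon$, we return the best one. It suffices to analyze a run with $OPT-\delta\le\nu\le OPT$.

*Part 1.* Let $\delta=\varepsilon/3$, $f_0=U-\nu$, and $f_i=g_i$, so that $A=O(n)$. An optimal solution has $\mathbb E[f_j]\ge0$ for all $j$. Hence every convex combination of the $f_j$ has a non-negative maximum.

Up to an additive constant, such a combination is a PWUP objective with

$$
a_i=(y_0+y_i)\rho_iv_i,\qquad w_i=(y_0+\alpha y_i)\rho_i\in[0,1].
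$$

Theorem 2 therefore implements the oracle. The resulting distribution has $\mathbb E[g_i]\ge-\varepsilon$ for all $i$, and $\mathbb E[U]\ge OPT-\varepsilon\ge\sum_i(t_i-\varepsilon)$. Lemma 1 applies.

*Part 2.* Let $\delta=\varepsilon/5$. Round $\rho_iv_i$, $\rho_i$, and $t_i$ down to multiples of $\delta$, and let $\tilde g_i$ and $\tilde U$ be the resulting functions. Then

$$
-2\delta\le g_i-\tilde g_i\le\delta,\qquad |U-\tilde U|\le\delta n.
$$

Group the colluders into $O(\delta^{-3})$ classes with equal rounded data. Use the function $f_0$ and one function $f_C$ for each class $C$:

$$
f_0=\delta+\frac{\tilde U-\nu}{n},\qquad f_C=\delta+\frac1{|C|}\sum_{i\in C}\tilde g_i .
$$

An optimal solution again makes all of them non-negative in expectation. Up to an additive constant, every convex combination is a PWUP objective whose weights are constant on classes. Theorem 1 implements the oracle in time $|I|^{O(1/\varepsilon^3)}$. We obtain a distribution with $\mathbb E[\tilde U]\ge\nu-3\delta n$, in which the average of $\mathbb E[\tilde g_i]$ over each class is at least $-3\delta$.

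Next, draw $x$ uniformly from $[0,1)$. Within each class $C$, shift the identities of the colluders cyclically by $\lfloor x|C|\rfloor$. This multiplies the support size by at most $n$, leaves $\tilde U$ unchanged, and makes each $\mathbb E[\tilde g_i]$ equal to its class average.

It follows that $\mathbb E[g_i]\ge-5\delta=-\varepsilon$ for all $i$, and

$$
\mathbb E[U]\ge\nu-4\delta n\ge OPT-\varepsilon n\ge\sum_i(t_i-\varepsilon).
$$

Lemma 1 supplies the transfers. ∎
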